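# Instance-Optimal Active Imitation Learning via Balancing of Linear Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An active imitation learner replaces expert demonstrations by queries about single states, chosen with the help of a simulator. Existing query bounds grow with the horizon and do not say how many queries a given environment requires. We answer this question for linear policies in dimension $d$ when arbitrary feature vectors can be queried. In every environment, the label complexity lies between $\log N(2\epsilon)-1$ and $O(\log N(c\epsilon))+\tilde O(d)$. Here $N(\epsilon)$ counts the distinguishable behaviors of the policy class in that environment, and all constants are absolute. The term $\tilde O(d)$ is logarithmic in the horizon, doubly logarithmic in the inverse margin, and necessary up to logarithms. The key is a method for evaluating a linear decision tree with $N$ leaves using $O(\log N)+\tilde O(d)$ queries, where point location needs about $d\log N$. We also give a query-by-committee algorithm that produces exact expert demonstrations at a cost proportional to their information content. For fixed $d$, a reduction to i.i.d. active learning attains the optimal rate of one query per bit.

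## 1 Introduction

A demonstration of length $T$ costs an expert $T$ decisions, most of which may teach the learner nothing. Active imitation learning tries to pay only for the informative ones. Judah, Fern and Dietterich (2012) formalized this setting and introduced the algorithm RAIL, which makes $T$ calls to an i.i.d. active learner. Its guarantee therefore never falls below the price of one demonstration. Yet their Bayesian heuristic RAIL-DW learned a cart-pole task with $T=5000$ from 30 to 35 queries. This leaves open what determines the number of queries that an environment requires.

There is a natural lower bound. If the policy class has $N$ distinguishable behaviors in the environment, then about $\log N$ binary answers are needed. It is not clear that action queries can approach this bound. Half of the plausible policies may leave a candidate trajectory somewhere, while almost none leave it at any particular state. The informative question is then whether the expert follows a long prefix of the trajectory. For a linear policy this is a membership question for a polyhedron, and one such question can cost nearly $d$ action queries. Known methods accordingly give bounds of order $d\log N$.

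In this paper we show that the dimension need only be paid for once. Our first contribution is an algorithm, *Split-or-Confirm (SOC)*, with label complexity $O(\log N)+\tilde O(d)$ in every environment (Theorem 1). It assumes no mixing, stability or recoverability. Our second contribution is a reduction to i.i.d. active learning that identifies the leading constant. For fixed $d$, demonstrations carrying $I$ bits about the expert can be generated with $(1+o(1))I$ queries, plus a term logarithmic in their length (Theorem 2). Our third contribution is a committee version of SOC that, like RAIL-DW, works from rollouts of posterior samples. Given a posterior sampler, it runs in polynomial time and uses $O(I)+\tilde O(d)$ queries (Theorem 3).

## 2 Related Work

Interactive imitation methods include confidence-based autonomy (Chernova and Veloso, 2009) and DAgger (Ross et al., 2011). Sekhari et al. (2023) analyze selective queries to a noisy expert. Foster et al. (2024) show that behavior cloning is minimax optimal when whole trajectories are counted, and Li and Zhang (2025) show that state-wise queries improve on it in recoverable environments. Counted in labeled states, these guarantees grow with the horizon. They are not matched by lower bounds in each individual environment.

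In i.i.d. active learning, the covering lower bound is due to Kulkarni et al. (1993). Freund et al. (1997) proved constant information gain for query-by-committee under distributional assumptions. Hanneke and Yang (2015) showed that distribution-free exponential savings require a finite star number. Zhou et al. (2026) showed that the same condition lets label queries on a fixed pool match the cost of coding. Linear policies with $d\ge3$ have infinite star number. Moreover, in imitation the states that need labels depend on the labels themselves.

The closest result for linear policies is the point location algorithm of Hopkins et al. (2020), which labels $N$ given vectors with nearly $d\log N$ queries. Applied to the branching nodes of a tree with $N$ leaves, it gives the best bound we know of for evaluating that tree. Its factor $d$ is inherent in labeling all the nodes. In the plane, Seidel and Adamy (2000) obtained point location with leading constant one.

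Our proofs use several known tools. The regions in Lemma 1 are Macbeath regions, which Arya et al. (2017) used for approximate polytope membership. We describe them by barycentric spanners (Awerbuch and Kleinberg, 2008). Lemma 3 is a random-combination test in the style of Freivalds (1977), and tree nodes are chosen by the usual centroid rule. Section 4.3 uses the projection method of Dobkin and Lipton (1976).

## 3 Problem Setup and Background

We consider a Markov decision process with actions $\{0,1\}$, horizon $T$, and features $\phi(s)\in\mathbb R^d$. The linear policy $\pi_\theta$ takes action 1 exactly when $\phi(s)\cdot\theta\ge0$. The expert $\pi^*=\pi_{\theta^*}$ belongs to a known set $H$ of linear policies. We identify a vector $x$ with the linear form $\theta\mapsto x\cdot\theta$. Signs take three values, $\|\cdot\|$ is the maximum norm, $\log$ has base 2, and $O(\cdot)$ hides only absolute constants.

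The learner has two resources. It may pose an *action query* at a state with any feature vector $x\in\mathbb R^d$, reachable or not. It also has a simulator that accepts a random *seed* (Ng and Jordan, 2000). A seed fixes the initial state and the outcome of every action sequence. Running $m$ seeds in succession thus defines a *linear decision tree* of depth $mT$. Its nodes carry feature vectors, its edges are actions, and the leaf reached by $\theta^*$ is a list of $m$ expert demonstrations.

Let $\rho(\pi,\pi')$ be the total variation distance between the trajectory distributions of two policies. For deterministic policies, it is the probability that their trajectories differ on a common seed. This is the quantity controlled in the analysis of RAIL. For rewards in $[0,1]$, the regret of $\pi$ is at most $T\rho(\pi,\pi^*)$.

The *label complexity* $Q(\epsilon,\delta)$ is the least query budget with which some learner, designed for this environment, achieves $\rho(\hat\pi,\pi^*)\le\epsilon$ with probability at least $1-\delta$ for every $\pi^*\in H$. We take $\epsilon,\delta\le1/2$.

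Let $N(r)$ be the size of a smallest $r$-cover of $H$ under $\rho$, with centers in $H$. Comparison with uniformly random actions gives
$$\rho(g,h)\le\sum_{t=1}^T2^{t-1}\Pr\nolimits_{\rm random}[g(s_t)\ne h(s_t)]\le2^T\nu(g\ne h)$$
for one state distribution $\nu$. Under any distribution, a class of VC dimension $d$ has an $\alpha$-cover of size $(2/\alpha)^{O(d)}$ (Haussler, 1995). Hence
$$\log N(r)=O(dT+d\log(1/r)).\tag{1}$$
In a particular environment, $\log N(r)$ can be far smaller.

The *margin* of $\theta\ne0$ on a finite set $X$ is the smallest nonzero value of $|x\cdot\theta|/(\|x\|_1\|\theta\|)$ over nonzero $x\in X$, or 1 if there is none. Exact ties do not affect it. The class $H$ has *precision $b\ge1$ at level $r$* if, for each $\pi_\theta\in H$ with $\theta\ne0$, the margin of $\theta$ on its own trajectory is below $2^{-b}$ with probability at most $r$. If weights and features are $b_0$-bit integers, then $b=2b_0+\log d$ works at every level. Our bounds depend only on $\log b$.

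We use three elementary facts.

**Normalization.** With $3d$ queries the learner finds the signs of the coordinates of $\theta^*$ and a coordinate of largest magnitude. If $\theta^*=0$, it is done. Otherwise we rescale so that $\|\theta^*\|=1$ and $e\cdot\theta^*=1$ for a known vector $e$. For a linear form $f$ and a real $t$, each of the tests $f(\theta^*)\ge t$ and $f(\theta^*)\le t$ is then one query, at $\pm(f-te)$.

**Spanners.** Every finite set of vectors has a linearly independent subset that expresses each member with coefficients in $[-2,2]$. Such a *spanner* can be found in polynomially many arithmetic operations (Awerbuch and Kleinberg, 2008).

**Random combinations.** If $w$ is uniform on $[-1,1]^j$ and $u\ne0$, then conditioning on all coordinates except one where $|u_i|$ is largest gives
$$\Pr[|w\cdot u|\le\alpha]\le\alpha/\|u\|.\tag{2}$$

## 4 Instance-Optimal Label Complexity

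We first state the information-theoretic limits and then show how to attain them.

### 4.1 Lower Bounds

For a prior $p$ on $H$, let $I_m$ be the mutual information between the expert and $m$ independent demonstrations. Given the demonstrations, the posterior is $p$ restricted to the policies consistent with them. Given the seeds, the probability of a leaf is the prior mass of this same set. Writing $\mathrm{Ent}$ for entropy, we get
$$I_m=\mathbb E\log\frac1{p(\text{consistent policies})}=\mathrm{Ent}(\text{leaf}\mid\text{seeds}).\tag{3}$$

**Proposition 1.** *In every environment, $Q(\epsilon,\delta)\ge\log N(2\epsilon)-1$. Moreover, if a procedure's output is distributed as $m$ demonstrations of the expert, then it makes at least $I_m$ queries in expectation under $p$.*

*Proof.* These are the standard arguments. A maximal subset of $H$ with pairwise distances above $2\epsilon$ is a $2\epsilon$-cover. Once the learner's randomness is fixed, it has at most $2^Q$ outputs, and each is $\epsilon$-close to at most one member of this subset. Thus $2^Q\ge(1-\delta)N(2\epsilon)$. The second claim follows from data processing, since each answer carries at most one bit. □

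### 4.2 The Split-or-Confirm Algorithm

SOC maintains a finite set of candidate weight vectors. It rolls them out on common seeds and finds a trajectory prefix that a constant fraction of them follow. If those candidates are spread out relative to the states on the prefix, then one query *splits* them. If they are concentrated, then four queries either eliminate many of them or *confirm* the entire prefix. The resulting guarantee is our main result.

**Theorem 1.** *Let $r=\epsilon/1400$, and let $H$ have precision $b$ at level $r$. In every environment,*
$$\log N(2\epsilon)-1\;\le\;Q(\epsilon,\delta)\;\le\;O\!\left(\log N(r)+d\log\frac{dTb}{\epsilon\delta}\right).$$

The proof uses three lemmas. Fix $0<\xi\le1/(160d^3)$. For a finite nonempty set $X$ of forms and a point $c$, define the region
$$R_X(c)=\{\theta:\ |x\cdot\theta-x\cdot c|\le\xi|x\cdot c|\text{ for all }x\in X\}.$$
Every form in $X$ has constant sign on this region. The first lemma shows that few regions are needed.

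**Lemma 1.** *The set $\{\|\theta\|=1\}$ has a countable partition such that $\theta\in R_X(c)$ whenever $\theta$ and $c$ lie in the same part. For every $b\ge1$, the points with margin at least $2^{-b}$ on $X$ meet at most $(8|X|db/\xi)^d$ parts.*

*Proof.* Scale the nonzero forms so that $\|x\|_1=1$. Given $c$, choose a basis, from among the forms of $X$ that vanish at $c$, for their span $Z$. Then choose $x_1,\dots,x_j\in X$ so that the forms $x_i/|x_i\cdot c|$ are a spanner, modulo $Z$, of $\{x/|x\cdot c|:x\in X,\ x\cdot c\ne0\}$. At most $d$ forms are chosen in total.

The *description* of $c$ lists the basis of $Z$ and the forms $x_i$. For each $x_i$ it also records the sign of $x_i\cdot c$ and the integer $\lfloor\log_{1+\xi/(2d)}(1/|x_i\cdot c|)\rfloor$. Partition the points by description.

Suppose $\theta$ and $c$ have the same description. Then $Z$ vanishes at both, and
$$|x_i\cdot\theta-x_i\cdot c|\le\frac{\xi}{2d}|x_i\cdot c|\quad\text{for each }i.$$
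Expanding any $x/|x\cdot c|$ in the spanner gives $|x\cdot\theta-x\cdot c|\le\xi|x\cdot c|$. Forms with $x\cdot c=0$ lie in $Z$ and satisfy this inequality too.

Under the margin bound, each recorded integer lies in $[0,2db/\xi]$. Each of the at most $d$ entries therefore has at most $7|X|db/\xi$ possible values, which gives the count. □

The second lemma is the central step. Its probabilities do not depend on $d$ or $|X|$.

**Lemma 2.** *Let $q$ be a finitely supported distribution on $\mathbb R^d$. In an expected number of arithmetic operations polynomial in $d$, $|X|$ and the support size, one can find one of the following.*

*(a) A **split**. This consists of a linear form $f$, a number $t$, and sets $P_0,P_1$ such that $f<t$ on $R_X(c)$ for all $c\in P_0$, and $f>t$ on $R_X(c)$ for all $c\in P_1$. Each $P_i$ is an intersection of at most $2d$ halfspaces and has $q(P_i)\ge1/40$.*

*(b) A **box**. This consists of tuples $z,y$ of linear forms, at most $d$ in total, such that the sets*
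$$B(\alpha)=\{\theta:\ z(\theta)=0,\ \|y(\theta)-\mathbf 1\|\le\alpha\}$$
*have three properties:*

- *$q(B(18d\xi))\ge1/2$;*
- *$R_X(c)\subseteq B(20d\xi)$ for every $c\in B(18d\xi)$;*
- *every form in $X$ has constant sign on $B(1/(8d))$.*

*Proof.* Put $\gamma=1/40$. We stop as soon as a split is found.

*Step 1: one direction.* Let $F=(f_1,\dots,f_j)$, with $1\le j\le d$, consist of scalar multiples of forms in $X$. Let $w\in[-1,1]^j$. On $R_X(c)$, the form $w\cdot F$ takes values in the closed interval with center $w\cdot F(c)$ and radius $j\xi\|F(c)\|$.

Draw $c$ from $q$. Let $t_0$ be the least number such that this interval ends at or before $t_0$ with probability at least $\gamma$. If the interval also begins after $t_0$ with probability at least $\gamma$, then a number $t$ slightly above $t_0$ gives a split, with $f=w\cdot F$ and
$$P_0=\{c:f(c)+j\xi\|F(c)\|<t\},\qquad P_1=\{c:f(c)-j\xi\|F(c)\|>t\}.$$
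Otherwise the interval contains $t_0$ with probability at least $1-2\gamma$. In that case two independent intervals are disjoint with probability at most $4\gamma$.

Apply this to each $x\in X$, with $j=1$ and $w=1$. If no split appears, we obtain numbers $t_x$ with
$$q\{c:|x\cdot c-t_x|\le\xi|x\cdot c|\}\ge1-2\gamma.\tag{4}$$
Assign the value $\lambda t_x$ to a multiple $\lambda x$, and let $t_F$ be the resulting vector for a tuple $F$.

*Step 2: all coordinates at once.* We claim that for any such $F$, either we can find a split or
$$q\{c:\|F(c)-t_F\|\le18d\xi\|t_F\|\}\ge1-10\gamma.\tag{5}$$

Put $\zeta=2d\xi\le1/80$. Call $c$ and $c'$ *distant* if
$$\|F(c)-F(c')\|>\zeta(\|F(c)\|+\|F(c')\|).$$
By (2), the intervals of a distant pair are disjoint with probability at least $1/2$ over uniform $w$.

Suppose two independent draws from $q$ are distant with probability above $10\gamma$. Then the probability of disjoint intervals has mean above $5\gamma$ over $w$. It therefore exceeds $4\gamma$ for at least a $\gamma$ fraction of the vectors $w$. By Step 1, repeated draws of $w$ find a split.

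Otherwise there are a point $c_0$ and a set $U$ with $q(U)\ge1-10\gamma$ such that no point of $U$ is distant from $c_0$. Write $u=F(c_0)$. For $c\in U$, the triangle inequality gives
$$\|F(c)-u\|\le\frac{2\zeta}{1-\zeta}\|u\|\le3\zeta\|u\|,\qquad\|F(c)\|\le2\|u\|.$$
Since $12\gamma<1$, for each coordinate of $F$ some $c\in U$ satisfies the inequality in (4). Hence
$$\|t_F-u\|\le(3\zeta+2\xi)\|u\|\le4\zeta\|u\|.$$
For every $c\in U$ we conclude that
$$\|F(c)-t_F\|\le7\zeta\|u\|\le\frac{7\zeta}{1-4\zeta}\|t_F\|\le18d\xi\|t_F\|,$$
which proves (5).

*Step 3: the box.* Let $z$ be a basis, chosen from the forms with $t_x=0$, for their span $Z$. Let $y$ be a spanner, modulo $Z$, of $\{x/t_x:t_x\ne0\}$. Then $t_z=0$ and $t_y=\mathbf 1$. Apply Step 2 to each of these tuples that is nonempty. If no split appears, then $q(B(18d\xi))\ge1-20\gamma=1/2$.

If $c\in B(18d\xi)$ and $\theta\in R_X(c)$, then $z(\theta)=0$ and $\|y(\theta)-y(c)\|\le2\xi$. This gives the second property.

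For the third, let $\theta\in B(1/(8d))$ and $x\in X$. If $t_x=0$, then $x\in Z$ and $x\cdot\theta=0$. If $t_x\ne0$, then, since $22\gamma<1$, some $c\in B(18d\xi)$ satisfies the inequality in (4). For this point, $x\cdot c/t_x\ge1/(1+\xi)>1/2$. Expanding $x/t_x$ in the spanner gives
$$\left|\frac{x\cdot\theta}{t_x}-\frac{x\cdot c}{t_x}\right|\le2d\left(\frac1{8d}+18d\xi\right)\le\frac12.$$
So $x\cdot\theta$ has the sign of $t_x$. □

The gap between the inner and outer boxes makes membership cheap to test.

**Lemma 3.** *There is a randomized test using four queries that always passes if $\theta^*\in B(20d\xi)$, and passes with probability at most $160d^3\xi$ if $\theta^*\notin B(1/(8d))$.*

*Proof.* Draw $w,w'$ with independent uniform entries in $[-1,1]$. The test passes when
$$w'\cdot z(\theta^*)=0\quad\text{and}\quad|w\cdot(y(\theta^*)-\mathbf 1)|\le20d^2\xi.$$
Each condition takes two queries, and both hold on $B(20d\xi)$. If $z(\theta^*)\ne0$, the first fails almost surely. If $\|y(\theta^*)-\mathbf 1\|>1/(8d)$, then (2) bounds the probability of the second. □

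Given a tree and a distribution on weight vectors, define the *central node* as follows. Start at the root and repeatedly move to the more probable child. Stop on reaching a leaf or a node of probability at most $2/3$. The central node $v$ has probability above $1/3$. Let $X_v$ be the set of forms at its proper ancestors.

We will apply Lemma 2 to $X_v$ and a distribution on points that reach $v$. If it returns a box, then $B(1/(8d))$ contains a point that reaches $v$, and the signs of $X_v$ are constant on it. Hence every point of $B(1/(8d))$ reaches $v$.

*Proof of Theorem 1.* The lower bound is Proposition 1. We specify SOC and then analyze it.

**Candidates.** Normalize $\theta^*$. Let $G$ be an $r$-cover of size $N(r)$. Draw a pool of $m=\lceil r^{-2}\ln(16|G|/\delta)\rceil$ seeds, and let $\hat\rho(g,h)$ be the fraction on which the trajectories of $g$ and $h$ differ. By Hoeffding's inequality, the following both hold with probability at least $1-\delta/4$:

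- $|\hat\rho(g,\pi^*)-\rho(g,\pi^*)|\le r$ for every $g\in G$;
- the expert's margin is below $2^{-b}$ on at most $2rm$ seeds.

Assume that they do.

For $g\in G$ and $\|c\|=1$, let $\Omega(g,c)$ be the set of pool seeds on which $\pi_c$ has the same trajectory as $g$, with margin at least $2^{-b}$. For fixed $g$, this set is determined by the signs of at most $3mT$ affine functions of $c$. These are $x\cdot c$ and $x\cdot c\pm2^{-b}\|x\|_1$, for $x$ on the trajectories of $g$. Since $j$ affine functions on $\mathbb R^d$ have at most $(2j+1)^d$ sign patterns, $\Omega(g,c)$ takes at most $(6mT+1)^d$ values.

For each $g$ and each such value $\Omega$ with $|\Omega|\ge(1-4r)m$, apply Lemma 1 to the set $X(g,\Omega)$ of feature vectors that $g$ visits on $\Omega$. From each part that contains a point $c$ with $\Omega(g,c)=\Omega$, keep one such point. The triples $(g,\Omega,c)$ are the *candidates*. The natural logarithm of their number is at most
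$$\Lambda=\ln N(r)+d\ln(6mT+1)+d\ln(8mTdb/\xi).$$

Some $g^*\in G$ is within $r$ of $\pi^*$, so $\Omega^*=\Omega(g^*,\theta^*)$ has size at least $(1-4r)m$. There is therefore a *true candidate* $(g^*,\Omega^*,c^*)$ with $\theta^*\in R_{X(g^*,\Omega^*)}(c^*)$.

**Rounds.** Put $k=\lceil16/\epsilon\rceil$ and $K=\lceil1920\Lambda+32\ln(4/\delta)\rceil$. SOC runs $K$ rounds of the following form, and fails if no candidate remains.

1. Draw $k$ seeds independently from the pool. A surviving candidate is *active* if its set $\Omega$ contains all of them. If fewer than half are active, skip the round.
2. In the tree of these seeds, let $v$ be the central node for the uniform distribution on active candidates. Apply Lemma 2 to $X_v$ and the points $c$ of the active candidates that reach $v$.
3. For a split, query whether $f(\theta^*)\ge t$. Among the active candidates that reach $v$, delete those in $P_0$ if the answer is yes, and those in $P_1$ otherwise.
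4. For a box, run the test of Lemma 3.
   - If it fails, delete the active candidates in $B(18d\xi)$.
   - If it passes and at most $2/3$ of the active candidates reach $v$, delete the active candidates that do not reach $v$.
   - Otherwise $v$ is a leaf. Choose a uniformly random active candidate that reaches $v$, and cast a *vote* for its policy $g$.

SOC returns a policy in $G$ that is within $\hat\rho$-distance $10/k$ of more than $K/2$ votes.

**Cost.** Call a pass *false* if $\theta^*$ does not reach $v$. By Lemma 3, a false pass occurs with total probability at most $160d^3\xi K$. By (1), taking $\xi$ to be a sufficiently large fixed power of $\epsilon\delta/(2dTb)$ makes this at most $\delta/4$. With that choice, the total of at most $3d+4K$ queries satisfies the stated bound.

**Correctness.** Suppose no false pass occurs. Whenever the true candidate is active, $c^*$ and $\theta^*$ follow the same path in the round's tree. If this path reaches $v$, then $\theta^*\in R_{X_v}(c^*)$. Thus none of the deletion rules removes the true candidate.

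Each deletion removes at least a fraction $\frac12\cdot\frac13\cdot\frac1{40}=\frac1{240}$ of the surviving candidates. Hence at most $240\Lambda\le K/8$ rounds end in deletion. Also, every vote goes to a policy that agrees with $\pi^*$ on the round's $k$ seeds.

Call $g$ *far* if $\hat\rho(g,\pi^*)>5/k$. Call a round *bad* if it is skipped, or if it votes for a far policy that agrees with $\pi^*$ on its $k$ seeds. We bound the probability of a bad round given the past, without conditioning on the absence of false passes.

- Each candidate is inactive with probability at most $4rk$. By Markov's inequality, the round is skipped with probability at most $8rk<1/10$.
- A far policy agrees with $\pi^*$ on all $k$ seeds with probability at most $e^{-5}$. A vote is drawn from at least a third of the surviving candidates. So the second event has probability at most $3e^{-5}$.

The sum is below $1/8$. By the Azuma–Hoeffding inequality, at most $K/4$ rounds are bad, except with probability $e^{-K/32}\le\delta/4$.

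With probability at least $1-\delta$, then, at least $5K/8$ votes are within $5/k$ of $\pi^*$. Any of these votes is a valid output. Every valid output is within $10/k$ of one of them, so
$$\rho(\hat\pi,\pi^*)\le15/k+r\le\epsilon.\qquad\square$$

### 4.3 The Leading Constant

We now show that the constant factor and the margin condition can both be removed, at the price of an additive term exponential in $d$. The argument is a reduction to the fixed-pool problem of i.i.d. active learning, and it applies beyond linear policies.

Let $\kappa,\beta\ge1$. A class has a *$(\kappa,\beta)$-pool learner* if every finite nonempty set $X$ of states has a superset $X'$, of size at most $(2|X|)^\beta$, with the following property. For every prior, the vector $Z$ of target labels on $X'$ can be found with at most $\mathrm{Ent}(Z)+\kappa$ queries in expectation. The set $X'$ must not depend on the prior.

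**Theorem 2.** *Let a class of two-action policies have VC dimension at most $d$ and a $(\kappa,\beta)$-pool learner. For every environment, prior and $\eta\in(0,1]$, one can generate $m$ exact expert demonstrations with*
$$(1+\eta)I_m+O\big(\beta d\,(\kappa/\eta+\log(2mT))\big)$$
*queries in expectation. Linear policies satisfy the hypothesis with $\kappa=2d$ and $\beta=2^d$.*

Zhou et al. (2026) prove that, on every finite pool of bounded star number and for every prior $p$, each target $h$ can be identified within $\log(1/p(h))+C$ queries, where $C$ depends only on the star number. Theorem 2 therefore also covers every class of finite star number, with $\beta=1$.

**Lemma 4.** *Linear policies have a $(2d,2^d)$-pool learner.*

*Proof.* Put $E_d=X$. Given a set $E_j$ of forms in $\theta_1,\dots,\theta_j$, write each form that involves $\theta_j$ as a multiple of $\theta_j-a(\theta_1,\dots,\theta_{j-1})$. Let $E_{j-1}$ contain the remaining forms and one difference $a-a'$ for each pair. Then $|E_{j-1}|\le|E_j|^2$. So $X'=\pm(E_1\cup\dots\cup E_d)$ has size at most $(2|X|)^{2^d}$, and its labels are equivalent to the signs of all these forms.

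Once the signs on $E_{j-1}$ are known, so is the order of the values $a(\theta^*)$. The signs on $E_j$ then correspond to the position of $\theta^*_j$ in an ordered list of points and open intervals. Each cut in this list is one query. An alphabetic code finds the position with expected cost at most its conditional entropy plus 2 (Gilbert and Moore, 1959). Summing over $j$ with the chain rule proves the claim. □

*Proof of Theorem 2.* Fix the seeds, put $n=mT$, and let $\ell$ be the expert's leaf. We may assume that at least two leaves have positive probability.

Consider an idealized search that repeatedly asks whether the expert reaches the central node of the current conditional distribution. Each answer either identifies $\ell$ or shrinks the prior mass of the remaining leaves to at most $2/3$ of its value. The search therefore asks at most $1+2\log(1/p(\ell))$ questions. Each question is decided by the labels of at most $n$ states.

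Group the questions into blocks of $L=\lceil2\kappa/\eta\rceil$. The number $J$ of blocks satisfies
$$\mathbb EJ\le1+2\,\mathrm{Ent}(\ell)/L\le1+2n.$$
At the start of block $i$, let $X_i$ contain the states needed for every question that could arise in the block, so that $|X_i|\le n2^L$. Use the pool learner to find the labels $Z_i$ on $X_i'$, giving it the prior conditioned on $Z_1,\dots,Z_{i-1}$. These labels answer the whole block.

Write $Z=(Z_1,\dots,Z_J)$. By the chain rule, the expected total cost is at most
$$\mathrm{Ent}(Z)+\kappa\,\mathbb EJ\le(1+\eta)\,\mathrm{Ent}(\ell)+\mathrm{Ent}(Z\mid\ell)+\kappa.$$

Each block labels many states that the expert never visits. However, $J$ and all the sets $X_i'$ are functions of $\ell$, so Sauer's lemma can be applied once to their union. Given $\ell$, there are at most $(J(n2^{L+1})^\beta+1)^d$ values of $Z$. Jensen's inequality gives
$$\mathrm{Ent}(Z\mid\ell)\le d\log(2\,\mathbb EJ)+\beta d(L+1+\log n).$$
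Averaging over the seeds and using (3) completes the proof. □

## 5 Committee Instantiation of SOC

SOC enumerates exponentially many candidates. In the Bayesian setting they can be replaced by a committee of posterior samples. The resulting algorithm, SOC-QBC, fixes $m$ seeds, sets $\xi=1/(320d^3)$, normalizes $\theta^*$, and repeats the following steps.

1. Draw a committee from the posterior given all answers so far. Scale its members to unit norm and roll them out on the seeds.
2. Find the committee's central node $v$. Apply Lemma 2 to $X_v$ and the members that reach $v$.
3. For a split, query whether $f(\theta^*)\ge t$. For a box at an internal node, run the test of Lemma 3.
4. For a box at a leaf, decide exactly whether $\theta^*\in B(1/(8d))$, using at most $2d$ queries. If so, return that leaf.

Let $b^*$ be the least positive integer such that the expert's margin on the $m$ demonstrations is at least $2^{-b^*}$. Put $b^*=1$ if $\theta^*=0$.

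**Theorem 3.** *For every environment and prior, SOC-QBC with a committee of size $\mathrm{poly}(d,mT)$ returns $m$ exact expert demonstrations using*
$$O\big(I_m+d\log(2dmT)+d\,\mathbb E\log b^*\big)$$
*queries in expectation. For the standard Gaussian prior, this is $O(I_m+d\log(2dmT))$. Each round uses an expected $\mathrm{poly}(d,mT)$ arithmetic operations, simulator steps and posterior samples.*

*Proof.* The output is correct because every point of $B(1/(8d))$ reaches $v$. The cost per round follows from Lemma 2.

Fix the seeds and put $n=mT$. Let $D$ consist of the expert's leaf $\ell$ and its part in the partition of Lemma 1 for the forms on the path to $\ell$. Since $\mathrm{Ent}(b^*)\le1+2\,\mathbb E\log b^*$, that lemma gives
$$\mathrm{Ent}(D)\le\mathrm{Ent}(\ell)+O(d\log(2dn)+d\,\mathbb E\log b^*).\tag{6}$$

Call a round *accurate* if the committee estimates, to within $1/1000$, the posterior probability of every intersection of at most $n+2d$ halfspaces. These sets have VC dimension polynomial in $d$ and $n$. A polynomial committee therefore makes each round accurate with conditional probability at least $1-1/(4d)$.

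Condition on the past and on an accurate committee. There are three cases.

*A split.* For each $i$, the event that $\theta^*$ reaches $v$ and lies in $P_i$ has probability at least $1/140$. On this event, all points with the same value of $D$ lie in $R_{X_v}(\theta^*)$. So $D$ forces the answer no when $i=0$, and yes when $i=1$. It follows that
$$\mathbb E\,\big|\Pr[\text{yes}\mid D]-\Pr[\text{yes}]\big|\ge1/140.$$
By Pinsker's inequality, the round gives $\Omega(1)$ bits about $D$.

*A box at an internal node.* With probability at least $1/7$, we have $\theta^*\in B(18d\xi)$, and then $D$ forces a pass. With probability at least $1/7$, the expert does not reach $v$, and then the probability of a pass given $D$ is at most $1/2$. The corresponding mean deviation is at least $1/14$, so this round also gives $\Omega(1)$ bits about $D$.

*A box at a leaf.* The algorithm stops with probability at least $1/7$.

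Committees are independent of the expert given the past. By the chain rule, the expected number of accurate rounds of the first two kinds is $O(\mathrm{Ent}(D))$, and each costs at most four queries. The third kind occurs at most seven times in expectation. The expected number of inaccurate rounds is at most $1/(4d-1)$ times that of accurate rounds, and each costs at most $4d$ queries. The total is $O(\mathrm{Ent}(D)+d)$. Equations (6) and (3) give the stated bound.

Under the Gaussian prior, a fixed nonzero form has margin below $\mu$ with probability $O(d\mu)$. The tree has fewer than $2^n$ internal nodes, so $\Pr[b^*>j]=O(d2^{n-j})$. Hence $\mathbb E\log b^*=O(\log(2dn))$. □

For the Gaussian prior, the posterior is a Gaussian restricted to a polyhedral cone. Sampling from it is a log-concave sampling problem, whatever the dynamics.

## 6 Examples

Three examples show what the bounds give and which of their features are necessary. Throughout, $\epsilon=\delta=1/5$.

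**Deterministic Environments.** Every linear decision tree is a deterministic environment whose states are its nodes. Theorem 1 therefore evaluates any such tree, with $N$ leaves and depth $T$, using $O(\log N+d\log(2dTb))$ linear queries on inputs whose margin along their path is at least $2^{-b}$.

If the class has $2^{hT}$ trajectories, the optimal cost is thus $\Theta(h)$ queries per time step, up to the additive term and regardless of $d$. For example, take $T=d^2$, $h=1/d$ and $b=\mathrm{poly}(d)$. Theorem 1 gives $O(d\log d)$ queries. A single demonstration, the bound for RAIL, and the point location bound are all at least of order $d^2$.

**The Additive Term.** Let the environment present $x_i=e_i-\frac32e_d$ for $i=1,\dots,d-1$, where the $e_i$ are the coordinate vectors. Action 1 leads to an absorbing state with feature $e_d$. Let $H$ consist of the weights $(u+u',1)$ with $u,u'\in\{0,1\}^{d-1}$. There are only $d$ behaviors, and all margins are at least $1/10$.

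The trajectory reveals whether $u$ and $u'$ intersect. Deciding this takes $\Omega(d)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992). Each query is a threshold function of $(u,u')$, and can be evaluated with $O(\log d)$ bits and error $1/(10d)$ (Nisan, 1993). This standard reduction gives $Q=\Omega(d/\log d)$. The additive term in Theorem 1 is therefore optimal up to logarithmic factors.

**Reachable States Only.** Following Dasgupta (2004), let the environment visit $T$ equally spaced points on a circle, regardless of the actions. Let $H$ consist of $T+1$ affine threshold policies: one for each point, taking action 1 at that point alone, and one taking action 1 at none of them. A learner confined to these states needs $\Omega(T)$ queries to find the exceptional point. Theorem 1 gives $O(\log T)$. The freedom to query unreachable states therefore cannot be dropped.

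## 7 Summary

We characterized the label complexity of actively imitating a linear expert in each environment. It is the metric entropy of the class's behaviors, up to absolute constants in the count and the radius, and an additive $\tilde O(d)$. A committee algorithm attains the corresponding Bayesian bound in polynomial time given a posterior sampler. For fixed dimension, a reduction to i.i.d. active learning attains one query per bit.

The results assume a noiseless expert in the class and the ability to query arbitrary feature vectors. It remains open whether the doubly logarithmic margin dependence can be removed, or the leading constant reduced to one, while keeping the additive term polynomial in $d$.

## References

S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. In *SODA*, 2017.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

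S. Chernova and M. Veloso. Interactive policy learning through confidence-based autonomy. *JAIR*, 2009.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

D. Dobkin and R. J. Lipton. Multidimensional searching problems. *SIAM J. Comput.*, 1976.

D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, 1977.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 1997.

E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal*, 1959.

S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik-Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

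M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

K. Judah, A. P. Fern, and T. G. Dietterich. Active imitation learning via reduction to i.i.d. active learning. In *UAI*, 2012.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.

Y. Li and C. Zhang. Interactive and hybrid imitation learning: Provably beating behavior cloning. In *NeurIPS*, 2025.

A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, 1993.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

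R. Seidel and U. Adamy. On the exact worst case query complexity of planar point location. *J. Algorithms*, 2000.

A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023.

J. Zhou, H. Rong, and C. Lin. When membership queries match the cost of coding. arXiv:2612.49698, 2026.
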